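\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite,framed,array,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Ko}{K_{\rm obj}}
\newcommand{\Ks}{K_{\rm stat}}

\begin{document}

\title{Tight Iteration Bounds for the Domain-Aware Projected-Gradient Method in Controllability Scoring over the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The domain-aware Armijo projected-gradient method for controllability scoring is known to converge, with rate constants that depend on the run. We determine its worst-case iteration count when the allocation ranges over a simplex of $m$ candidates, the initialization is uniform, and the initial trial step is not too small. Up to factors depending only on the two backtracking constants, relative accuracy $\varepsilon$ takes $ms/\varepsilon$ iterations. For the volumetric score, $s$ is the state dimension $n$. For the average-energy score, $s^2$ is the optimal value times the largest eigenvalue of a candidate Gramian. The lower bounds hold once $m$, $s$, and $1/\varepsilon$ exceed a constant. The volumetric bound is polynomial even though an accepted step can be exponentially small in $n$. The average-energy score has no such bound. For Armijo constants below $2/3$, we construct Laplacian networks, made of two paths and an isolated node with weights in any prescribed positive interval, on which excluding all but three input nodes raises the iteration count at a fixed accuracy from $\mathcal O(n^2)$ to at least $n^{(1/2-o(1))n}$.
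\end{abstract}

\section{Introduction}

Controllability scores rank the input locations of a linear system by dividing a unit actuation budget among them optimally \cite{terasaki,kawamura}. The volumetric controllability score (VCS) maximizes the determinant of the controllability Gramian, and the average-energy controllability score (AECS) minimizes the trace of its inverse. They are the counterparts of D- and A-optimal experimental designs \cite{oed}. Both scores and their recent variants \cite{umezu,yamada} are computed by projected gradient with Armijo backtracking.

The objectives are undefined where the Gramian is singular, so the textbook analysis of this method does not apply. Sato \cite{sato} resolved the difficulty. He showed that the accepted steps of each run exceed some $\underline\alpha>0$, and deduced an $\mathcal O(1/K)$ objective bound, an $\mathcal O(K^{-1/2})$ stationarity bound, and, under an injectivity condition, linear convergence. These results take the same form for both scores and remain valid when input candidates are excluded, provided the system stays controllable. However, $\underline\alpha$ is defined through derivatives on a neighborhood of the whole initial sublevel set. It is therefore not clear whether the iteration count is polynomial in the size of the system, or whether the run-specific constants can be removed.

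We settle these questions for allocations over a simplex, starting from the uniform allocation. There are three contributions.
\begin{enumerate}
\item If the initial trial step is not too small, the method reaches relative accuracy $\varepsilon$, in objective value or in stationarity, within $\mathcal O(ms/\varepsilon)$ iterations. Here $m$ is the number of candidates, $s=n$ for VCS, and $s$ is the square root of a Gramian condition number for AECS. The VCS bound does not depend on the dynamics, the input directions, or the horizon. It cannot be recovered by sharpening $\underline\alpha$, because an accepted step can be as small as $\e^{-cn}$.

\item For both scores and all backtracking constants, we give instances that need $\Omega(ms/\varepsilon)$ iterations, for all sufficiently large $m$, $s$, and $1/\varepsilon$. Thus the upper bound is tight in all three parameters at once. In particular, the method has no AECS bound in terms of $m$, $n$, and $\varepsilon$ alone.

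\item For Armijo constants below $2/3$, candidate exclusion can make the method factorially slow. On a Laplacian network with $n=2\ell+3$ nodes, suitably chosen edge weights in $[0.19,0.2]$, horizon $1$, and three retained inputs, AECS needs at least $5^\ell\ell!$ iterations to reach a fixed relative accuracy when $\ell$ is large. On the same network, VCS with these inputs needs $\mathcal O(n)$ iterations, and AECS without exclusion needs $\mathcal O(n^2)$.
\end{enumerate}

Section~\ref{sec:upper} states the problem and the upper bound. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:network} treats the network example, and Section~\ref{sec:conclusion} discusses the scope of the results. All proofs are in the Appendix.

{\it Notation:}
We write $\Delta_m$ for the probability simplex in $\Real^m$, $P_{\Delta_m}$ for the Euclidean projection onto it, $\bm 1$ for the all-ones vector, and $e_i$ for a standard basis vector. The Euclidean, $\ell_1$, spectral, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_{\rm F}$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $O$ is a zero matrix. Subscripts $x$ and $y$ denote partial derivatives. The letters $c$ and $C$ stand for positive constants that depend only on the backtracking constants $\sigma,\rho$ and may change from line to line.

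\section{Iteration Bounds without Run-Specific Constants}
\label{sec:upper}

An instance consists of $A\in\Real^{n\times n}$, input directions $b_1,\ldots,b_m\in\Real^n$, and a horizon $T>0$. Put
\[
W_i:=\int_0^T\e^{At}b_ib_i^\top\e^{A^\top t}\,\mathrm dt,
\qquad W(p):=\sum_{i=1}^m p_iW_i,
\]
and let $f$ be one of
\[
f_{\rm V}(p):=-\log\det W(p),\qquad f_{\rm A}(p):=\tr\bigl(W(p)^{-1}\bigr).
\]
The scoring problem is
\begin{framed}
\vspace{-1em}
\begin{align}
\begin{aligned}
&\text{minimize}&&f(p)\\
&\text{subject to}&&p\in\Delta_m,\quad W(p)\succ O.
\end{aligned}
\label{prob}
\end{align}
\vspace{-1em}
\end{framed}
\noindent
This form includes candidate exclusion, with $m$ the number of retained candidates \cite[Sec.~III-E]{sato}.

The method of \cite[Alg.~1]{sato} has parameters $\bar\alpha>0$ and $\sigma,\rho\in(0,1)$. At a feasible $p$, call a step $\alpha>0$ \emph{acceptable} if the trial point $q=P_{\Delta_m}(p-\alpha\nabla f(p))$ satisfies
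\begin{align}
W(q)\succ O,\qquad f(q)\le f(p)+\sigma\nabla f(p)^\top(q-p).
\label{eq:armijo}
\end{align}
At $p^{(k)}$, the method selects the largest acceptable step $\alpha_k$ among $\bar\alpha,\bar\alpha\rho,\bar\alpha\rho^2,\ldots$, and its trial point becomes $p^{(k+1)}$. Arithmetic is exact.

\begin{assumption}
\label{ass:start}
The pair $(A,[b_1\ \cdots\ b_m])$ is controllable, and $p^{(0)}=\bm 1/m$.
\end{assumption}

Under this assumption, $p^{(0)}$ is feasible, \eqref{prob} has a minimizer $p^\star$, and the iteration is well defined \cite[Lem.~3 and Thm.~4]{sato}. Let $f^\star:=f(p^\star)$ and $\beta:=\max_i\|W_i\|_2$. We define a relative loss $u$, a gradient scale $\nu$, and a stiffness $s$ by
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc}
&u(p)&\nu(p)&s\\\hline
\text{VCS}&(f(p)-f^\star)/n&n&n\\
\text{AECS}&\log(f(p)/f^\star)&f(p)&\sqrt{\beta f^\star}
\end{array}
\]
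In both cases $\nu(p)=-\nabla f(p)^\top p$, $\nu(p)\ge\nu^\star:=\nu(p^\star)$, and $s\ge1$. The number $\e^{-u(p)}$ is the usual D- or A-efficiency of $p$ \cite{pukelsheim}. We study the two iteration counts
\begin{align*}
\Ko(\varepsilon)&:=\min\{k\mid u(p^{(k)})\le\varepsilon\},\\
\Ks(\varepsilon)&:=\min\{k\mid \|p^{(k+1)}-p^{(k)}\|/\alpha_k\le\varepsilon\nu^\star\}.
\end{align*}
The second is the iteration at which the stopping test of \cite{sato}, with tolerance $\varepsilon\nu^\star$, succeeds.

A tiny $\bar\alpha$ makes the method slow for a trivial reason. The next assumption rules this out. For VCS it holds whenever $\bar\alpha\ge1$.

\begin{assumption}
\label{ass:step}
The initial trial step satisfies $\bar\alpha\nu^\star\ge1$.
\end{assumption}

\subsection{Relation to existing complexity results}

\begin{table*}[t]
\centering
\caption{Guarantees for the Armijo projected-gradient method in controllability scoring.}
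\label{tab}
{\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}p{3cm}p{4cm}Xp{3.4cm}@{}}
\hline
Reference&Setting&Upper bound&Lower bound\\\hline
Sato and Terasaki \cite{terasaki}&Node-wise inputs, simplex&Convergence of the iterates&Not stated\\
Sato and Kawamura \cite{kawamura}&Node-wise inputs, simplex&Linear convergence, assuming steps bounded away from zero&Not stated\\
Sato \cite{sato}&Prescribed inputs, compact convex constraints, any feasible start&$\mathcal O(\varepsilon^{-1})$ iterations for the objective, $\mathcal O(\varepsilon^{-2})$ for stationarity, and a linear rate under restricted injectivity, all with run-specific constants&Not stated\\
This paper&Prescribed inputs, simplex, Assumptions~\ref{ass:start} and \ref{ass:step}&$Cms/\varepsilon$ iterations for the objective and for stationarity&$cms/\varepsilon$ for large $m$, $s$, and $1/\varepsilon$\\\hline
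\end{tabularx}}
\end{table*}

Table~\ref{tab} lists the results on the method studied here. The closest is \cite{sato}, whose setting is more general than ours.

Data-independent bounds for D-optimal design are known for other algorithms: Frank--Wolfe methods \cite{khachiyan,zhaofreund}, Bregman gradient methods \cite{lu}, and the multiplicative gradient method \cite{zhao,chuli}. The last needs only $\mathcal O(\varepsilon^{-1}\log m)$ iterations. A Frank--Wolfe method for A-optimal design is analyzed in \cite{ahipasaoglu}. Our upper bound does not improve on those algorithms. Together with the lower bound, it measures what the Euclidean method costs. We are not aware of an earlier data-independent bound, or of an iteration lower bound, for this method on either criterion.

Several ingredients of our proofs are borrowed. Choosing steps by a local norm is standard for self-concordant objectives \cite{trandinh}, and a related property of the inverse trace is proved in \cite{hendrych}. Bounding curvature by the current gradient is the idea behind generalized smoothness \cite{zhang,li}, which is combined with Armijo backtracking in \cite{vaswani}. Inequality \eqref{eq:eff} below is the classical efficiency bound of design theory \cite{pukelsheim}. Our slow runs oscillate across a narrow valley, as steepest descent does on an ill-conditioned quadratic \cite{akaike}. Finally, it is well known that control energy can grow exponentially when a network has few inputs \cite{pasqualetti}.

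\subsection{A pointwise acceptance threshold}

At a feasible $p$, let $d:=-\nabla f(p)$. Its entries are $\tr(W(p)^{-1}W_i)$ for VCS and $\tr(W(p)^{-2}W_i)$ for AECS, so they are nonnegative. Put
\[
D:=\max_id_i,\quad \bar d:=\frac{\|d\|_1}{m},\quad
\lambda:=\begin{cases}D&\text{for VCS},\\ \sqrt{\beta D}&\text{for AECS}.\end{cases}
\]

\begin{lemma}
\label{lem:accept}
Every step $0<\alpha\le(1-\sigma)/(2\lambda\|d\|_1)$ is acceptable at $p$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:upper}.
\end{IEEEproof}

This threshold is small only where the gradient is large. At such a point, even a short step gives a substantial decrease.

\subsection{Objective and stationarity bounds}

\begin{theorem}
\label{thm:upper}
For all $\sigma,\rho\in(0,1)$ there is a constant $C$ such that, for either score, under Assumptions~\ref{ass:start} and \ref{ass:step}, and for all $\varepsilon\in(0,1]$,
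\[
\max\{\Ko(\varepsilon),\Ks(\varepsilon)\}\le C\,\frac{ms}{\varepsilon}.
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:upper}.
\end{IEEEproof}

No uniqueness or injectivity is required. For VCS, the theorem gives $f_{\rm V}(p^{(k)})-f^\star\le\varepsilon$ within $Cmn^2/\varepsilon$ iterations. It also improves the best-iterate stationarity rate from order $K^{-1/2}$ to order $K^{-1}$.

\begin{corollary}
\label{cor:node}
Let $m=n$ and $b_i=e_i$, and let Assumptions~\ref{ass:start} and \ref{ass:step} hold. For $\varepsilon\in(0,1]$, both iteration counts are at most $Cn^2/\varepsilon$ for VCS and at most $Cn^2\e^{2T\|A\|_2}/\varepsilon$ for AECS. For AECS, Assumption~\ref{ass:step} holds if $\bar\alpha n^2\ge T\e^{2T\|A\|_2}$.
\end{corollary}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:upper}.
\end{IEEEproof}

\section{Matching Lower Bounds}
\label{sec:lower}

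An ill-conditioned Hessian does not by itself make the method slow. Backtracking restarts from $\bar\alpha$ at every iteration, so an iterate that lands near the floor of a narrow valley may take one long step along it. A lower bound has to exclude this event at every iteration of a long run. We do so by finding an invariant set that stays away from the valley floor.

\subsection{An invariant oscillation near a weak barrier}

Let $r=1$ and $\psi(t)=-\log t$ for VCS, and let $r=2$ and $\psi(t)=1/t$ for AECS. Thus $\psi'(t)=-t^{-r}$. For $\delta>0$, consider
\begin{align}
F(x,y):=H(x,y)+\delta\,\psi(x/\delta),
\label{eq:F}
\end{align}
where $H$ is convex and twice continuously differentiable on an open convex set $\mathcal D\subset\Real^2$. The domain of $F$ is $\mathcal D\cap\{x>0\}$. Say that a step $\tau>0$ \emph{passes} at $z=(x,y)$ if $z'=z-\tau\nabla F(z)$ is in this domain and
\[
F(z')\le F(z)-\sigma\tau\|\nabla F(z)\|^2.
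\]

\begin{lemma}
\label{lem:trap}
There are constants $\gamma,c_1\in(0,1)$ and $C_0,C_1>1$, depending only on $\sigma$ and $\rho$, with the following property. Let $0<G\le\gamma$ and
\[
\mathcal B:=[\delta/2,2\delta]\times[y_-,y_++\delta]\subset\mathcal D.
\]
Suppose that, on $\mathcal B$,
\begin{align}
|H_x-1|\le\gamma,\quad \frac G2\le-H_y\le2G,\quad \delta\|\nabla^2H\|_2\le\gamma,
\label{eq:trapH}
\end{align}
and that $\bar\tau$ satisfies
\begin{align}
\bar\tau\ge\delta/\gamma,\qquad \dist\bigl(\log_\rho(r\bar\tau/\delta),\Int\bigr)\ge1/5.
\label{eq:nonres}
\end{align}
Call a point of $\mathcal B$ \emph{trapped} if $c_1G\le|F_x|\le C_1G$ there. If $(x,y)$ is trapped and $y\le y_+$, then the largest passing step among $\bar\tau,\bar\tau\rho,\bar\tau\rho^2,\ldots$ leads to a trapped point $(x',y')$ with
\[
0<y'-y\le2C_0\delta G.
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:trap}.
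\end{IEEEproof}

The Newton step in $x$ is close to $\delta/r$, and \eqref{eq:nonres} keeps all trial steps away from it. Hence $|F_x|$ can shrink only by a bounded factor in one iteration. Once $|F_x|$ is small compared with $G$, the Armijo test accepts a step that overshoots in $x$, and $|F_x|$ grows again.

\subsection{Tightness in all three parameters}

\begin{theorem}
\label{thm:lower}
For all $\sigma,\rho\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Fix either score, integers $m,N\ge N_0$, an accuracy $0<\varepsilon\le1/N_0$, and any $\bar\alpha\ge1/N$. Then there is an instance with $m$ candidates, $T=1$, and $s\le N$ for which Assumptions~\ref{ass:start} and \ref{ass:step} hold and
\[
\min\{\Ko(\varepsilon),\Ks(\varepsilon)\}\ge c\,\frac{mN}{\varepsilon}.
\]
The state dimension is $n=N$ for VCS and $n=3$ for AECS.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:lower}.
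\end{IEEEproof}

Each factor has its own source. One mode needs only a share of order $1/N$ of the budget, which creates curvature of order $N$. That mode is served by a constant fraction of the candidates, which multiplies the Euclidean curvature by $m$. Among the other candidates, one is better than the rest by a margin of order $\varepsilon$, and the method must move a constant share of the budget to it. The gains are tuned so that the first step from the uniform allocation lands on a trapped point.

\subsection{Exponentially small accepted steps}

The same instances show the limit of any analysis through a single lower bound on all step sizes.

\begin{proposition}
\label{prop:step}
For all $\sigma,\rho\in(0,1)$ there are $c>0$ and $N_0$ such that, for all $m,n\ge N_0$ and $\bar\alpha\ge1/n$, some VCS instance satisfying Assumptions~\ref{ass:start} and \ref{ass:step} has $\alpha_1\le\e^{-cn}$.
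\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:lower}.
\end{IEEEproof}

The iteration bounds obtained from \cite[Thm.~2]{sato} are proportional to $1/\underline\alpha$. On these instances, that factor is exponential in $n$ even for the best valid $\underline\alpha$, whereas the true count is polynomial by Theorem~\ref{thm:upper}.

\section{Candidate Exclusion in a Directed Network}
\label{sec:network}

Theorem~\ref{thm:lower} uses repeated input directions and, for AECS, very unequal gains. We now show that node-wise inputs of unit gain suffice for a much slower run in terms of $n$.

The network consists of an isolated node and two disjoint directed paths with $\ell$ edges each, so $n=2\ell+3$. All edges of one path have weight $w_2$, and all edges of the other have weight $w_3$. Let $A=-L$, where $L$ is the graph Laplacian. Along a path of weight $w$, the unforced dynamics are
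\[
\dot\xi_0=0,\qquad \dot\xi_j=w(\xi_{j-1}-\xi_j),\quad j=1,\ldots,\ell.
\]
In the \emph{full problem}, every node is a candidate. The \emph{restricted problem} retains only the isolated node and the first node of each path. Both problems are feasible.

\begin{theorem}
\label{thm:network}
Let $0<\sigma<2/3$ and $0<\rho<1$. There is $\varepsilon_0\in(0,1)$, depending only on $\sigma$ and $\rho$, with the following property. Fix $\bar\alpha>0$, $T>0$, and $0<w_-<w_+$. For every sufficiently large $\ell$, there are $w_2,w_3\in[w_-,w_+]$ such that, with uniform initialization:
\begin{enumerate}
\item the restricted AECS problem satisfies
\[
\min\{\Ko(\varepsilon_0),\Ks(\varepsilon_0)\}\ge\frac{\ell!}{(w_+T)^\ell};
\]
\item for every $\varepsilon\in(0,1]$, both counts are at most $Cn/\varepsilon$ for the restricted VCS problem and at most $Cn^2\e^{4w_+T}/\varepsilon$ for the full AECS problem.
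\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:network}.
\end{IEEEproof}

The theorem covers the parameters $\bar\alpha=1$, $\sigma=0.1$, and $\rho=0.5$ used in \cite[Sec.~IV]{sato}. After exclusion, the paths are factorially harder to control than the isolated node. That node is needed for feasibility but deserves almost none of the budget. Its allocation oscillates near zero and keeps the steps too short to balance the two paths.

\begin{remark}
The three retained Gramians occupy different diagonal blocks and are linearly independent. The optimum is therefore unique, and the linear convergence result \cite[Thm.~5]{sato} applies. Thus restricted injectivity does not prevent the delay. The restricted problem even has a closed-form solution, so the lower bound concerns the algorithm and not the difficulty of the problem.
\end{remark}

\section{Conclusions}
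\label{sec:conclusion}

\subsection{Summary}

Over a simplex and under Assumptions~\ref{ass:start} and \ref{ass:step}, the worst-case iteration count of the domain-aware method has order $ms/\varepsilon$. For VCS, the run-specific constants of \cite{sato} can be replaced by a polynomial in the dimensions. For AECS, a dependence on conditioning is unavoidable, and its order is $\sqrt{\beta f^\star}$. Candidate exclusion can turn this dependence into a factorial iteration count.

\subsection{Extensions and limitations}

The proof of Theorem~\ref{thm:upper} uses only that the $W_i$ are positive semidefinite with a positive definite sum. Theorems~\ref{thm:upper} and \ref{thm:lower} therefore hold for D- and A-optimal design with information matrices of arbitrary rank.

The hard instances depend on the line-search parameters, and we do not claim that they are typical. We also do not claim tightness for subclasses such as node-wise inputs or rank-one information matrices. General convex allocation constraints and nonuniform initializations are not treated.

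\appendix

\subsection{Proofs of Lemma~\ref{lem:accept}, Theorem~\ref{thm:upper}, and Corollary~\ref{cor:node}}
\label{app:upper}

Let $q=P_{\Delta_m}(p+\alpha d)$ and $R:=d^\top(q-p)$. The projection inequality $(p+\alpha d-q)^\top(z-q)\le0$ for $z\in\Delta_m$ gives
\begin{align}
R&\ge\|q-p\|^2/\alpha,\label{eq:R}\\
\|q-z\|^2&\le\|p-z\|^2+2\alpha\,d^\top(q-z).\label{eq:dist}
\end{align}
Moreover, there is a scalar $\mu$ with
\begin{align}
q_i=\max\{p_i+\alpha d_i-\mu,0\},\qquad \mu\ge\alpha\bar d.
\label{eq:threshold}
\end{align}
The inequality follows by summing $q_i\ge p_i+\alpha d_i-\mu$ over $i$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:accept}]
Write $W=W(p)$ and $M_i:=W^{-1/2}W_iW^{-1/2}$. Let $Z=I$ for VCS and $Z=W^{-1/2}$ for AECS, so that $d_i=\tr(ZM_iZ)$. We have $O\preceq M_i\preceq\lambda I$. For VCS this follows from $\tr M_i=d_i$. For AECS it follows from
\[
\|M_i\|_2=\|W_i^{1/2}W^{-1}W_i^{1/2}\|_2
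\le\sqrt\beta\,\|W^{-1}W_i^{1/2}\|_{\rm F}=\sqrt{\beta d_i}.
\]
Since $\sum_ip_iM_i=I$, we also have $\lambda\ge1$.

Put $M:=\sum_i(q_i-p_i)M_i$. By \eqref{eq:threshold}, $q_i-p_i\le\alpha d_i$. The positive and negative parts of $q-p$ have equal sums, so each sum is at most $\alpha\|d\|_1$. Hence $\|M\|_2\le\alpha\lambda\|d\|_1\le1/2$, and $W(q)=W^{1/2}(I+M)W^{1/2}\succ O$.

The remainder $f(q)-f(p)+R$ equals $\tr(M-\log(I+M))$ for VCS and $\tr(ZM(I+M)^{-1}MZ)$ for AECS. Both are at most $2\|MZ\|_{\rm F}^2$. Since $\|M_iZ\|_{\rm F}^2\le\lambda d_i$, the triangle and Cauchy--Schwarz inequalities and \eqref{eq:R} give
\[
2\|MZ\|_{\rm F}^2\le2\lambda\|d\|_1\|q-p\|^2\le2\alpha\lambda\|d\|_1R\le(1-\sigma)R.
\]
This proves \eqref{eq:armijo}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Write $u_k=u(p^{(k)})$ and $\nu_k=\nu(p^{(k)})$. Quantities without an index refer to $p=p^{(k)}$ and $q=p^{(k+1)}$.

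\emph{Step 1: the decrease in one iteration.}
First,
\begin{align}
D\ge d^\top p^\star\ge\nu\,\e^{u_k}.
\label{eq:eff}
\end{align}
For VCS, this is the arithmetic--geometric mean inequality for the eigenvalues of $W^{-1}W(p^\star)$. For AECS, it is the Cauchy--Schwarz inequality
\[
(\tr W^{-1})^2\le\tr\bigl(W^{-1}W(p^\star)W^{-1}\bigr)\tr\bigl(W(p^\star)^{-1}\bigr).
\]
It follows that $D/(\lambda\nu)\ge1/s$. This is an equality for VCS, and for AECS it is the inequality $D\ge f(p)^2/f^\star$.

Since $\lambda\|d\|_1\ge\nu^\star\ge1/\bar\alpha$, the threshold of Lemma~\ref{lem:accept} is below $\bar\alpha$. Therefore
\[
\alpha_k\ge a:=\frac{\rho(1-\sigma)}{2m\lambda\bar d}.
\]
With $\Gamma:=D/\bar d\ge1$, we obtain
\begin{align}
\frac{aD^2}{\nu}\ge\frac{c\,\Gamma}{ms}.
\label{eq:aD}
\end{align}
The Armijo condition, together with $\log t\ge1-1/t$ for AECS, gives
\begin{align}
u_k-u_{k+1}\ge\sigma R/\nu.
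\label{eq:du}
\end{align}
The point $q$ maximizes $d^\top(z-p)-\|z-p\|^2/(2\alpha_k)$ over $z\in\Delta_m$. Hence, for all $z\in\Delta_m$ and $t\in[0,1]$,
\begin{align}
R\ge t\,d^\top(z-p)-\frac{t^2}{2a}\|z-p\|^2.
\label{eq:model}
\end{align}
Take $z=e_i$ with $d_i=D$, and $t=a(D-\nu)/2\le1$. Since $\|z-p\|^2\le2$,
\begin{align}
R\ge a(D-\nu)^2/4.
\label{eq:vertex}
\end{align}
Combining this with \eqref{eq:eff}--\eqref{eq:du} yields
\begin{align}
u_k-u_{k+1}\ge\frac{c\,\Gamma}{ms}\,(1-\e^{-u_k})^2.
\label{eq:dec1}
\end{align}
If $\bar d\ge2\nu$, we may also take $z=p^{(0)}$ and $t=a\bar d/(2\|p\|^2)$. Here $t\le1$ because $a\bar d\le1/m\le\|p\|^2$. Also $d^\top(z-p)\ge\bar d/2$ and $\|z-p\|^2=\|p\|^2-1/m$. Thus $R\ge a\bar d^{\,2}/(8\|p\|^2)$, and
\begin{align}
u_k-u_{k+1}\ge\frac{c}{ms\,\Gamma\,\|p\|^2}\qquad\text{if }\bar d\ge2\nu.
\label{eq:dec2}
\end{align}

\emph{Step 2: an iterate with large loss is spread out.}
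Choose $\bar u\ge1$, depending only on $\sigma$, such that $1+t/\sigma\le\e^{t/2}/2$ for all $t\ge\bar u$. Suppose $u_k\ge\bar u$, so that $u_j\ge\bar u$ for all $j\le k$. At iteration $j$, inequality \eqref{eq:du} gives $d^\top q=\nu_j+R\le\nu_j\e^{u_j/2}/2$. Apply \eqref{eq:dist} with $z=p^\star$, using \eqref{eq:eff}, and then with $z=p^{(0)}$, using $d\ge0$:
\begin{align*}
\|p^{(j+1)}-p^\star\|^2&\le\|p^{(j)}-p^\star\|^2-\alpha_j\nu_j\e^{u_j},\\
\|p^{(j+1)}-p^{(0)}\|^2&\le\|p^{(j)}-p^{(0)}\|^2+\alpha_j\nu_j\e^{u_j/2}.
\end{align*}
The first inequality gives $\sum_{j<k}\alpha_j\nu_j\e^{u_j}\le1$. Since $u_j\ge u_k$, the second then gives $\|p^{(k)}-p^{(0)}\|^2\le\e^{-u_k/2}$. Moreover, $W(p^{(0)})\succeq W(p^\star)/m$ implies $u_k\le u_0\le\log m$. Consequently,
\begin{align}
\|p^{(k)}\|^2=\frac1m+\|p^{(k)}-p^{(0)}\|^2\le2\e^{-u_k/2}.
\label{eq:spread}
\end{align}

\emph{Step 3: the objective count.}
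Let $u_k\ge\bar u$. If $\bar d<2\nu$, then $\Gamma\ge\e^{u_k}/2$ by \eqref{eq:eff}, and we use \eqref{eq:dec1}. Otherwise, we take the geometric mean of \eqref{eq:dec1} and \eqref{eq:dec2} and use \eqref{eq:spread}. In both cases,
\[
u_k-u_{k+1}\ge c\,\e^{u_k/4}/(ms).
\]
Thus $\e^{-u_k/4}\in(0,1]$ increases by at least $c/(ms)$, and there are at most $Cms$ such iterations.

For $u_k<\bar u$, inequality \eqref{eq:dec1} gives $u_k-u_{k+1}\ge cu_k^2/(ms)$. Then $1/u_k$ increases by at least $c/(ms)$ per iteration while the loss is positive. Hence $\Ko(\varepsilon)\le Cms/\varepsilon$.

\emph{Step 4: the stationarity count.}
Let $\Ko(\varepsilon)\le k<\Ks(\varepsilon)$. Then $\nu\le\e\nu^\star$, and \eqref{eq:R} gives $R\ge a\varepsilon^2\nu^2/\e^2$. Together with \eqref{eq:vertex} and $\max\{\nu,D-\nu\}\ge D/2$, this gives $R\ge ca\varepsilon^2D^2$. By \eqref{eq:aD} and \eqref{eq:du}, the loss drops by at least $c\varepsilon^2/(ms)$. The loss is at most $\varepsilon$ at iteration $\Ko(\varepsilon)$, so there are at most $Cms/\varepsilon$ such indices $k$.
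\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:node}]
The VCS bound is Theorem~\ref{thm:upper} with $m=s=n$. For AECS, put $\Lambda:=\e^{2T\|A\|_2}$. Then $\tr W_i\le T\Lambda$ and $W(p^{(0)})\succeq T(n\Lambda)^{-1}I$. Hence $\beta\le T\Lambda$ and $f^\star\le n^2\Lambda/T$, so $s\le n\Lambda$. Finally, $f^\star\ge n^2/\tr W(p^\star)\ge n^2/(T\Lambda)$, which gives the last assertion.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:trap}}
\label{app:trap}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:trap}]
Define, in this order,
\begin{gather*}
\zeta:=1-\rho^{1/5},\quad c_2:=\sqrt{\rho(1-\sigma)/12},\quad c_1:=\zeta c_2/2,\\
C_0:=4(1+4/c_1^2),\quad C_2:=4/\sqrt\sigma,\quad C_1:=2C_0C_2.
\end{gather*}
The constant $\gamma$ is chosen last and sufficiently small. The constants in $\mathcal O(\cdot)$ depend only on $\sigma$ and $\rho$.

Let $z=(x,y)$ be trapped with $y\le y_+$. Put $g:=F_x(z)$ and $\varphi:=-F_y(z)\in[G/2,2G]$. For a step $\tau$, put
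\[
\omega:=\frac{r\tau}{\delta},\qquad
\widehat\omega:=2(1-\sigma)\Bigl(1+\frac{\varphi^2}{g^2}\Bigr)\le\frac{C_0}{2}.
\]
Since $(x/\delta)^{-r}=H_x-g=1+\mathcal O(\gamma)$, we have $x/\delta=1+\mathcal O(\gamma)$. If $\omega\le C_0$, the step has length $\mathcal O(\delta\gamma)$ and increases $y$. The segment $[z,z']$ therefore lies in $\mathcal B$, and on it
\[
(\delta/r)\nabla^2F=\diag(1,0)+\mathcal O(\gamma).
\]
Because $\varphi=\mathcal O(|g|)$, Taylor's formula gives
\begin{gather}
g':=F_x(z')=(1-\omega+\mathcal O(\gamma))\,g,\label{eq:gnew}\\
F(z')-F(z)+\tau(g^2+\varphi^2)=\tfrac12\tau\omega g^2(1+\mathcal O(\gamma)).\label{eq:rem}
\end{gather}
The step passes exactly when \eqref{eq:rem} is at most $(1-\sigma)\tau(g^2+\varphi^2)=\tau\widehat\omega g^2/2$. So it passes for $\omega\le\widehat\omega/2$ and fails for $\omega=(1+\sigma/4)\widehat\omega$. By convexity, it fails for all larger $\omega$ as well. Since $r\bar\tau/\delta\ge1/\gamma\ge C_0$, the selected step satisfies
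\begin{align}
\rho\widehat\omega/2\le\omega\le(1+\sigma/4)\widehat\omega\le C_0.
\label{eq:omega}
\end{align}
In particular, $z'\in\mathcal B$ and $0<y'-y=\tau\varphi\le2C_0\delta G$. It remains to bound $|g'|$ using \eqref{eq:gnew} and \eqref{eq:omega}.

If $|g|\le c_2G$, then $\omega\ge\rho(1-\sigma)/(4c_2^2)=3$, so $|g'|\ge|g|\ge c_1G$. If $|g|>c_2G$, then \eqref{eq:nonres} gives $|1-\omega|\ge\zeta$, so $|g'|\ge\zeta|g|/2\ge c_1G$.

If $|g|\ge C_2G$, then $\varphi^2/g^2\le\sigma/4$, and
\[
\rho(1-\sigma)\le\omega\le2(1-\sigma)(1+\sigma/4)^2\le2(1-\sigma^2).
\]
Hence $|g'|\le|g|\le C_1G$. If $|g|<C_2G$, then $|g'|\le2C_0|g|\le C_1G$. Thus $z'$ is trapped.
\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:step}}
\label{app:lower}

We first record a reduction to the plane, which is also used in Appendix~\ref{app:network}. Let $\chi\in\Real^m$ be the indicator vector of the first $h$ indices, and let $v$ be a unit vector orthogonal to $\chi$ and $\bm 1$. For $\kappa\in(0,1]$, put
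\begin{align}
\begin{aligned}
\theta&:=h/m,&Q&:=\kappa^2h(1-\theta),\\
x&:=\kappa\chi^\top p,&y&:=\sqrt Q\,v^\top p.
\end{aligned}
\label{eq:coords}
\end{align}
Suppose that $f(p)=\nu_0F(x,y)+\text{const}$ for feasible $p$, where $\nu_0>0$. Then
\begin{align}
d-\bar d\,\bm 1=-\nu_0\bigl(\kappa F_x\,(\chi-\theta\bm 1)+\sqrt Q\,F_y\,v\bigr).
\label{eq:dplane}
\end{align}
The projection of $p+\alpha d$ onto the affine hull of $\Delta_m$ is $\widehat q:=p+\alpha(d-\bar d\bm 1)$. By \eqref{eq:dplane}, its coordinates are
\[
(x,y)-\tau\nabla F(x,y),\qquad \tau:=\alpha\nu_0Q,
\]
and $d^\top(\widehat q-p)=\nu_0\tau\|\nabla F\|^2$. We set $\bar\tau:=\bar\alpha\nu_0Q$. Three facts follow from \eqref{eq:threshold} and \eqref{eq:dplane}.
\begin{itemize}
\item[(a)] If $q$ or $\widehat q$ has only positive entries, then $q=\widehat q$, and $\alpha$ is acceptable exactly when $\tau$ passes.
\item[(b)] If $\widehat q_i\le0$, then $q_i=0$.
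\item[(c)] If $q=\widehat q$, then $\|q-p\|/\alpha\ge\nu_0\sqrt Q\,|F_y|$.
\end{itemize}
As long as every accepted trial has $q=\widehat q$, the iterates have the form
\begin{align}
p=\frac{x}{\kappa h}\,\chi+\frac{1-x/\kappa}{m-h}\,(\bm 1-\chi)+\frac{y}{\sqrt Q}\,v.
\label{eq:plane}
\end{align}
We write $(x_k,y_k)$ for the coordinates of $p^{(k)}$. Thus $(x_0,y_0)=(\kappa\theta,0)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We fix a sufficiently small $\theta_0>0$, depending only on $\sigma$ and $\rho$, with $(1-\theta_0)^2>\sigma$. We then take $N_0$ large. The symbol $o(1)$ denotes a quantity that tends to zero as $N_0\to\infty$, uniformly in all data other than $\sigma$, $\rho$, and $\theta_0$.

\emph{Step 1: the parameters.}
Let $\delta:=2/N$. Let $\nu_0:=N$ for VCS and $\nu_0:=2N$ for AECS, so $\bar\alpha\nu_0\ge1$. Choose $\eta\in[5\varepsilon,5\varepsilon/\rho)$ such that
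\begin{align}
\log_\rho(\bar\alpha\nu_0\eta)\in\Int+\tfrac12.
\label{eq:eta}
\end{align}
Let $\alpha^\circ$ be the trial step with $\alpha^\circ\nu_0m\in[2,2/\rho)$, and put $\kappa_0:=1/(\alpha^\circ\nu_0m)\in(\rho/2,1/2]$. Choose $\theta_1\in(\rho\theta_0,\theta_0]$ such that
\begin{align}
\log_\rho(r\kappa_0\theta_1/\delta)\in\Int+\tfrac12,
\label{eq:theta}
\end{align}
and let $h:=\lfloor\theta_1m\rfloor$. With $m':=m-h$, define
\[
v_i:=\begin{cases}0,&i\le h,\\-1/\sqrt{m'(m'-1)},&h<i<m,\\ \sqrt{1-1/m'},&i=m.\end{cases}
\]
The number $\kappa\in[\kappa_0/2,2\kappa_0]$ will be fixed in Step~3. Throughout this range, $x_0\ge c$, $Q\ge cm$, and $G:=\eta/\sqrt Q=o(1)$.

\emph{Step 2: the instance.}
Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Let $A$ be block diagonal with blocks $2\pi jJ$, $j=1,\ldots,\lfloor n/2\rfloor$, preceded by a scalar zero block if $n$ is odd. For $T=1$, orthogonality of the trigonometric functions shows that the Gramian of any input direction is diagonal. A two-dimensional part $b$ of the direction contributes the block $\|b\|^2I_2/2$, and a scalar part $b$ contributes $b^2$. For any $\beta_1,\beta_2>0$, we can therefore choose $b_1,\ldots,b_m$ so that
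\[
W_i=\diag\bigl(\beta_1(1-\kappa\chi_i+\eta v_i)I_{n-2},\ \beta_2\kappa\chi_iI_2\bigr).
\]
Then $W(p)=\diag(\beta_1(1-x+Gy)I_{n-2},\,\beta_2xI_2)$ on $\Delta_m$, and $W(p^{(0)})\succ O$.

For VCS, take $n=N$ and $\beta_1=\beta_2=1$. For AECS, take $n=3$, $\beta_1=1/(\nu_0(1-\delta)^2)$, and $\beta_2=2/(\nu_0\delta^2)$. In both cases $f=\nu_0F+\text{const}$, where $F$ is given by \eqref{eq:F} with
\[
H(x,y)=(1-\delta)\,\psi\Bigl(\frac{1-x+Gy}{1-\delta}\Bigr).
\]
Note that $H_x=((1-x+Gy)/(1-\delta))^{-r}$ and $H_y=-GH_x$. For AECS, the additive constant is zero, $\beta\le\beta_2$, and
\[
\frac{\nu_0}{2}\le\frac{\nu_0(1-\delta)^2}{1+\eta}\le f^\star\le\nu_0F(\delta,0)=\nu_0.
\]
Hence, for both scores, $s\le N$, $\bar\alpha\nu^\star\ge1$, and $\nu^\star\le\nu_0$.

Let $y_-:=0$ and $y_+:=c_3\sqrt Q$, where $c_3:=(1-\sqrt\rho)/4$. On $\mathcal B$ we have $H_x=1+o(1)$, $\nabla^2H=\mathcal O(1)$, and $F=\psi(1)+o(1)$. So \eqref{eq:trapH} holds. For every point of $\mathcal B$, the allocation \eqref{eq:plane} is positive, and it remains positive when $y$ is increased by $\sqrt Q/4$.

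\emph{Step 3: the first iterate is trapped.}
The step $\alpha^\circ$ corresponds to $\tau^\circ=\kappa^2\theta(1-\theta)/\kappa_0$. We have $F_x(x_0,0)=(1-x_0)^{-r}+o(1)$. Thus the planar step leads to a point with
\begin{align}
x_1=x_0\Bigl(1-\frac{\kappa}{\kappa_0}\bigl(1+\mathcal O(\theta_0)+o(1)\bigr)\Bigr)
\label{eq:x1}
\end{align}
and $0<y_1=o(1)$, where the constant in $\mathcal O(\theta_0)$ is absolute. This point is continuous in $\kappa$. It has $x_1\ge c$ at $\kappa=\kappa_0/2$ and $x_1<0$ at $\kappa=2\kappa_0$. Throughout, $H_x(x_1,y_1)-G\in[1/2,2]$. By the intermediate value theorem, we can fix $\kappa$ so that
\begin{align}
x_1=\delta\,\bigl(H_x(x_1,y_1)-G\bigr)^{-1/r}.
\label{eq:landing}
\end{align}
Then $(x_1,y_1)\in\mathcal B$ and $F_x(x_1,y_1)=G$, so this point is trapped.

Since $x_1=o(1)$, equation \eqref{eq:x1} gives $\kappa/\kappa_0=1+\mathcal O(\theta_0)+o(1)$, and hence $\tau^\circ=\kappa_0\theta_1(1+\mathcal O(\theta_0)+o(1))$. The ratio $\bar\tau/\tau^\circ$ is an integer power of $\rho$ and is at least $1$. Therefore \eqref{eq:theta} implies \eqref{eq:nonres}.

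The method does select $\alpha^\circ$. For any larger trial step, the first coordinate of the planar step is at most $x_0-(x_0-x_1)/\rho<0$. By (b), the trial Gramian is singular. For $\alpha^\circ$ itself,
\begin{align*}
F(x_0,0)-F(x_1,y_1)&=\psi(1-x_0)-\psi(1)+o(1)\\
&\ge x_0+o(1),\\
\tau^\circ\|\nabla F(x_0,0)\|^2&=x_0(1-x_0)^{-r}+o(1).
\end{align*}
Since $c\le x_0\le\theta_0$ and $\sigma<(1-\theta_0)^2$, the step passes, and it is acceptable by (a).

\emph{Step 4: trials on the boundary are rejected.}
Let $p$ be of the form \eqref{eq:plane}, trapped, and such that $y\le y_+$. Suppose that a trial step $\alpha$ is acceptable and that its trial point $q$ has a zero entry. Let $(x',y')$ be the coordinates \eqref{eq:coords} of $q$. By symmetry, $q$ is constant on $\{i\le h\}$ and on $\{h<i<m\}$. We have $q_1>0$ because $W(q)\succ O$. Also $q_m\ge q_{m-1}$, because $p_m\ge p_{m-1}$ and $d_m>d_{m-1}$. Hence $q_i=0$ for $h<i<m$.

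Convexity of $\psi$ and $|Gy'|\le\eta$ give $H(x',y')\ge\psi(1)+x'-o(1)$. Also $\delta\psi(x'/\delta)\ge\delta\psi(1/\delta)=o(1)$. Since $F(x',y')\le F(x,y)=\psi(1)+o(1)$, it follows that $x'=o(1)$. Thus $q_1=o(1)$ and $q_m=1-o(1)$. Both entries are positive, so \eqref{eq:threshold} gives
\[
1-o(1)=q_m-q_1=p_m-p_1+\alpha(d_m-d_1).
\]
By \eqref{eq:plane}, $-o(1)\le p_m-p_1\le c_3+o(1)$. By \eqref{eq:dplane} and $|F_x|\le C_1\eta/\sqrt Q$,
\[
d_m-d_1=\nu_0(\eta H_xv_m+\kappa F_x)=\nu_0\eta(1+o(1)).
\]
Hence $1-c_3-o(1)\le\alpha\nu_0\eta\le1+o(1)$. This places $\alpha\nu_0\eta$ strictly between $\rho^{1/2}$ and $\rho^{-1/2}$, contradicting \eqref{eq:eta}.

\emph{Step 5: the iteration count.}
By Step~4 and (a), every acceptable trial step at such a $p$ passes. The largest passing trial step leads into $\mathcal B$ by Lemma~\ref{lem:trap}, so it is acceptable by (a). The method therefore takes exactly the step of Lemma~\ref{lem:trap}. Since $y_1\le y_+/2$, induction shows that $p^{(k)}$ is trapped, with $y_k\le y_+$, for
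\[
1\le k\le\bar K:=\frac{y_+}{4C_0\delta G}=\frac{c_3Q}{4C_0\delta\eta},
\qquad \bar K\ge c\,\frac{mN}{\varepsilon}.
\]
For these $k$, increasing $y_k$ by $\sqrt Q/4$ is feasible and lowers $F$ by $(1+o(1))\eta/4$. For AECS, $F(x_k,y_k)=1+o(1)$. Thus, for both scores,
\[
u_0\ge u_k\ge(1-o(1))\eta/4>\varepsilon.
\]
Finally, for $0\le k\le\bar K$, fact (c) gives
\[
\|p^{(k+1)}-p^{(k)}\|/\alpha_k\ge\nu_0\eta/2>\varepsilon\nu^\star.
\]
Both iteration counts therefore exceed $\bar K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:step}]
Use the VCS instance above with $N=n$, but set $\eta=0$ and drop \eqref{eq:eta}. Then $F$ depends only on $x$. Fix $c_4>0$, depending only on $\sigma$ and $\rho$, such that
\[
4c_4\le x_0\bigl(1-\sigma/(1-\theta_0)\bigr)
\]
for all admissible $\kappa$. In place of \eqref{eq:landing}, choose $\kappa$ so that $x_1=\delta\e^{-c_4n}$. Then $F(x_1)=2c_4+o(1)$. The estimates of Step~3 show that $\alpha^\circ$ is still acceptable and that all larger trials are rejected.

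At $x_1$ we have $-F_x\ge\delta/(2x_1)$, so \eqref{eq:R} gives $x_2\ge x_1$. Since $H$ increases in $x$, the Armijo condition implies
\[
\log\frac{x_2}{x_1}\ge\frac\sigma2\Bigl(\frac{x_2}{x_1}-1\Bigr).
\]
Hence $x_2\le Cx_1$. The allocation $p^{(2)}$ is constant on $\{i\le h\}$ and on $\{i>h\}$, so it is positive. By (a), $x_2-x_1=\alpha_1nQ|F_x|$. Therefore
\[
\alpha_1\le\frac{Cx_1^2}{\delta nQ}\le\e^{-c_4n}
\]
when $N_0$ is large.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:network}}
\label{app:network}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:network}]
Here $o(1)$ refers to $\ell\to\infty$ with all other parameters fixed. Since $\|A\|_2\le2w_+$, statement~2) follows from Theorem~\ref{thm:upper} and Corollary~\ref{cor:node}. In both cases, Assumption~\ref{ass:step} holds for large $n$. We prove statement~1).

\emph{Step 1: the energy of a path.}
Consider one path of weight $w\le w_+$ with input $\dot\xi_0=\upsilon$. It is controllable. Let $E(w)$ be the trace of its inverse Gramian. This is a continuous function of $w$, and it equals the sum of the minimum input energies needed to reach the standard basis vectors from rest.

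The same trajectory is produced by $\dot\xi_0=-w\xi_0+\widetilde\upsilon$ with $\widetilde\upsilon=\upsilon+w\xi_0$. In $L^2(0,T)$, Young's inequality gives $\|\xi_0\|\le T\min\{\|\upsilon\|,\|\widetilde\upsilon\|\}$. The minimum energies of the two systems therefore agree within the factor $(1+wT)^2$.

The modified system has impulse response $(\e^{-wt}(wt)^j/j!)_{j=0}^\ell$. In the semidefinite order, its Gramian is within the factor $\e^{2wT}$ of $T\,\Sigma\mathsf H\Sigma$. Here $\Sigma=\diag((wT)^j/j!)$, and $\mathsf H=(1/(i+j+1))_{i,j=0}^\ell$ is the Hilbert matrix. Thus, within factors depending only on $w_+T$, the number $TE(w)$ equals
\begin{align}
\sum_{j=0}^{\ell}\frac{(j!)^2}{(wT)^{2j}}\,(\mathsf H^{-1})_{jj}.
\label{eq:energy}
\end{align}
The classical formula for the inverse \cite{choi} gives
\[
(\mathsf H^{-1})_{jj}=(2j+1)\binom{\ell+j+1}{2j+1}^2\binom{2j}{j}^2.
\]
These entries are at most $\e^{\mathcal O(\ell)}$, and the last is at least $4^\ell$. At $w=w_+$, the terms of \eqref{eq:energy} with $j\le\ell/2$ are therefore negligible compared with the last term. Each remaining term grows by a factor of at least $(w_+/w_-)^\ell$ when $w_+$ is replaced by $w_-$. With $E_+:=E(w_+)$, we conclude that
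\begin{align}
\frac{E(w_-)}{E_+}\to\infty,\qquad
\frac{(w_+T)^\ell}{\ell!}\sqrt{TE_+}\to\infty.
\label{eq:growth}
\end{align}

\emph{Step 2: the planar form.}
Number the retained candidates so that the isolated node comes first. The Gramian is block diagonal, so
\[
f_{\rm A}(p)=\frac{1}{Tp_1}+\frac{E(w_2)}{p_2}+\frac{E(w_3)}{p_3},
\]
and the feasible allocations are exactly the positive ones. Fix a sufficiently small $G\in(0,\gamma]$, depending only on $\sigma$ and $\rho$, with $\sigma(1+G^2)<2/3$. For every $\nu_0\in[8E_+,24E_+/\rho^2]$, continuity and \eqref{eq:growth} provide $w_2,w_3\in[w_-,w_+]$ with
\[
E(w_2)=\frac{\nu_0}{4}\Bigl(1+\frac{G}{\sqrt3}\Bigr),\qquad
E(w_3)=\frac{\nu_0}{4}\Bigl(1-\frac{G}{\sqrt3}\Bigr).
\]
Use \eqref{eq:coords} with $m=3$, $h=\kappa=1$, and $v=(0,-1,1)^\top/\sqrt2$. Then $Q=2/3$, $x=p_1$, and $y=(p_3-p_2)/\sqrt3$. Substitution gives $f_{\rm A}=\nu_0F$, where $r=2$ and
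\[
\delta=(T\nu_0)^{-1/2}=o(1),\qquad
H(x,y)=\frac{1-x+Gy}{(1-x)^2-3y^2}
\]
on $\mathcal D=\{\sqrt3|y|<1-x\}$. The domain of $F$ corresponds exactly to the positive allocations. By (a), the method coincides with the planar iteration, which depends on the weights only through $\nu_0$.

Let $y_-:=-0.34G$ and $y_+:=-0.3G$. For $0\le x\le2\delta$ and $|y|\le G$, the Hessian of $H$ is bounded, and
\begin{align}
\begin{aligned}
H&=1+Gy+3y^2+\mathcal O(G^4)+o(1),\\
H_x&=1+\mathcal O(G^2)+o(1),\\
H_y&=G+6y+\mathcal O(G^3)+o(1).
\end{aligned}
\label{eq:expansion}
\end{align}
Hence \eqref{eq:trapH} holds on $\mathcal B$.

\emph{Step 3: the first iterate is trapped.}
For large $\ell$, there are two consecutive trial steps $\alpha^\circ$ with $2/(9\alpha^\circ)\in[16E_+,16E_+/\rho^2)$. For either of them, let $\nu_0:=2t/(9\alpha^\circ)$ with $t\in[1/2,3/2]$. The corresponding planar step is $\tau^\circ=4t/27$. At the initial point $(1/3,0)$ we have $\nabla F=(9/4-9\delta^2,\,9G/4)^\top$, so this step leads to
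\[
x_1=\frac{1-t}{3}+o(1),\qquad y_1=-\frac{tG}{3}.
\]
Throughout this range, $H_x(x_1,y_1)-G\in[1/2,2]$. By the intermediate value theorem, some $t$ satisfies \eqref{eq:landing}. Then $t=1+o(1)$, $y_1=-G/3+o(1)$, and $(x_1,y_1)$ is trapped.

The quantity $2\tau^\circ/\delta$ equals $(1+o(1))(\alpha^\circ)^{-1/2}$ times a number depending only on $T$. For the two choices of $\alpha^\circ$, the values of $\log_\rho(2\tau^\circ/\delta)$ thus differ by $1/2+o(1)$. One of them is at distance at least $1/4-o(1)$ from $\Int$. We fix that choice, and \eqref{eq:nonres} holds.

Every larger trial step gives $x<0$ and is rejected. The step $\tau^\circ$ lowers $F$ from $3/2+o(1)$ to $H(0,-G/3)+o(1)=1+o(1)$, while
\[
\tau^\circ\|\nabla F(1/3,0)\|^2=\tfrac34(1+G^2)+o(1).
\]
It passes because $\sigma(1+G^2)<2/3$.

\emph{Step 4: the iteration count.}
We have $y_+-y_1\ge G/40$. By Lemma~\ref{lem:trap}, $p^{(k)}$ is trapped, with $y_k\le y_+$, for $1\le k\le\bar K:=1/(80C_0\delta)$. For these $k$, \eqref{eq:expansion} gives
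\begin{align*}
&F(x_k,y_k)-F(x_k,-G/6)\\
&\qquad=3(y_k+G/6)^2+\mathcal O(G^4)+o(1)\ge G^2/20.
\end{align*}
Since $F\le2$ along the run, $u_0\ge u_k\ge G^2/40$. Moreover, $\nu^\star\le2\nu_0$, and (c) gives
\[
\|p^{(k+1)}-p^{(k)}\|/\alpha_k\ge\nu_0G/3\ge\nu^\star G/6
\]
for $0\le k\le\bar K$. With $\varepsilon_0:=G^2/50$, both iteration counts exceed $\bar K$. Finally, $1/\delta\ge\sqrt{TE_+}$, so \eqref{eq:growth} gives $\bar K\ge\ell!/(w_+T)^\ell$ for large $\ell$.
\end{IEEEproof}

\end{document}
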